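\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\sub}{\mathrm{sub}}
\newcommand{\At}{\mathrm{At}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\Can}{\mathrm{Can}}
\newcommand{\Cn}{\mathrm{Cn}}
\newcommand{\stmt}[1]{\par\medskip\noindent{\bf #1}\ }
\newcommand{\pf}{\par\smallskip{\sl Proof.}\ }
\newcommand{\eop}{\hfill$\Box$\par\medskip}

\begin{document}

\begin{center}
{\Large\bf The Exact Learning of Horn Logic Programs\\[2pt] with the Subterm Property}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}\small
{\bf Abstract}: A definite clause has the subterm property if every term of its body occurs in its head. Ma, Sui and Xu showed that, for programs made of such clauses, the least Herbrand model commutes with limits. We consider how a sequence of programs converging to an unknown program can be found, and how many revisions it needs. We prove that, over finitely many predicates of bounded arity, finite programs with the subterm property are exactly learnable in polynomial time from entailment and equivalence queries. Recursion, function symbols and the number of variables are unrestricted. Earlier algorithms required acyclicity or had bounds exponential in the number of variables. The result is a case of a theorem on local programs, in which the number of maximal terms of a clause can replace the number of its variables in the exponent. For an infinite program with the subterm property, given entailment queries and a stream of consequences that axiomatizes it, the same algorithm produces finite programs that converge to an equivalent program. Finally, we give these programs a canonical form, of polynomial size at bounded arity, for which convergence of programs and convergence of their consequences are equivalent.
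\end{quote}

\section{Introduction}

A theory obtained from data has to be revised when new data arrive, so knowledge discovery produces a sequence of theories $\Pi_1,\Pi_2,\ldots$. Li [10] proposed to study such a process through the set-theoretic limit of the sequence. Ma, Sui and Xu [11] did this for Horn logic programs. They showed that the least Herbrand model of the limit can differ from the limit of the least Herbrand models. They also showed that the two agree if there are finitely many predicates and every term in the body of a clause occurs in its head (their Assumption 4.2 and Theorem 4.3). We call this condition the {\it subterm property}. In learning theory such clauses are called {\it constrained}.

Their theorem starts from a sequence that is already known to converge. This leaves the problem: {\sl How can one find a sequence of finite programs that converges to an unknown program, and how many revisions are needed?}

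The standard setting for this problem is exact learning from entailment [1, 7]. The learner may ask whether a clause follows from the unknown program. It may also propose a program, and it receives a counterexample if the proposal is wrong. Propositional Horn programs are learnable in polynomial time [2, 7]. Arimura [6] gave a polynomial-time algorithm for {\it acyclic} constrained programs of bounded arity. It uses additional ``request for hint'' queries, which he could replace by entailment queries for a subclass. Reddy and Tadepalli [14] treated other acyclic classes. Khardon [9] learned function-free programs without acyclicity, at a cost exponential in the number of variables per clause, and identified this dependence as the main gap between his upper and lower bounds. Arias and Khardon [4] extended this work to closed programs, which include all constrained ones. To our knowledge theirs is the best previous result for the whole class of [11], and its bounds are also exponential in the number of variables.

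In this paper, we remove that dependence for programs with the subterm property. Suppose that there are $p$ predicates of arity at most $a$, and that the unknown program has $m$ definite clauses, each with at most $t$ distinct terms. Then
$$m^2\,p\,t^{3a+1}$$
revisions suffice, whatever counterexamples are given, and the running time is polynomial for fixed $a$. More generally, we treat programs that are local in the sense of McAllester [12], which is essentially the closedness of [4]. For these the bound is $m^2pt^{2k+a+1}$, provided each clause has at most $k$ variables {\it or} at most $k$ maximal terms. For function-free programs this gives nothing new, since every variable is then a maximal term.

Several parts of the algorithm are known. Counterexamples are simplified as in [4]. Terms are combined by Plotkin's least general generalization [13], as in [4, 5, 6]. Bodies are revised as in [2], with the invariant of [3]. The new step is to learn the terms of the clauses separately from their bodies. We generalize the terms of a counterexample while keeping every atom compatible with it, and we show that only polynomially many arrangements of terms can result.

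Section 2 contains the definitions. Section 3 gives examples showing which restrictions are needed. Section 4 presents the algorithm and proves the main theorem. Section 5 applies it to limits and infinite programs, and proves a converse of the theorem of [11].

We write $\Pi,H$ for programs, $\pi$ for a clause, $e$ for an atom, and $\theta,\varphi,\alpha,\beta,\gamma,\rho$ for substitutions. The product $\theta\varphi$ means $\theta$ followed by $\varphi$.

\section{The basic definitions}

The base has $p$ predicate symbols, each of arity at most $a$, where $a\geq1$. It has any number of function symbols, and constants count as function symbols of arity $0$. All clauses are definite: a {\it clause} is $e\leftarrow B$, where $e$ is an atom and $B$ is a finite set of atoms. Clauses that differ by a renaming of variables are identified. A {\it program} is a set of clauses, possibly infinite. Its least Herbrand model $M(\Pi)$ is the set of ground atoms that follow from it.

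For an atom or a clause, $\sub(\cdot)$ denotes the set of all terms occurring in it, subterms included. A {\it shape} is a finite set $S$ of terms closed under subterms. A term of $S$ is {\it maximal} if it is not a proper subterm of a term of $S$. Two shapes are {\it variants} if they differ by a renaming. We write $\At(S)$ for the set of atoms whose arguments lie in $S$. A substitution $\varphi$ {\it maps $S$ into $S'$} if $S\varphi\subseteq S'$. Only its values on the variables of $S$ matter.

We have $\Pi\models e\leftarrow B$ if and only if $e$ can be derived from $B$ by applying instances of clauses of $\Pi$, with the variables of $e$ and $B$ treated as constants. A derivation is {\it inside} $S$ if all the instances used have their terms in $S$.

\stmt{Definition 2.1.} A program $\Pi$ has the {\it subterm property} if $\sub(e\leftarrow B)=\sub(e)$ for each of its clauses $e\leftarrow B$. It is {\it local} if every clause $\pi$ that follows from $\Pi$ has a derivation inside $\sub(\pi)$. The {\it width} of a shape is the smaller of the number of its variables and the number of its maximal terms. The width of a clause $\pi$ is that of $\sub(\pi)$.

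\medskip
A substitution on a shape is determined by the images of the variables, and also by the images of the maximal terms. So at most $|S'|^k$ substitutions map a shape of width at most $k$ into a nonempty shape $S'$, and they can be listed by matching.

The next observation underlies the proof of Theorem 4.3 in [11].

\stmt{Lemma 2.2.} Let $\Pi$ have the subterm property. If $\Pi\models e\leftarrow B$, then $e$ has a derivation from $B\cap\At(\sub(e))$ inside $\sub(e)$. In particular, $\Pi$ is local. Each clause of $\Pi$ has at most $a$ maximal terms.

\pf Keep only the steps of a derivation on which $e$ depends. Instances inherit the subterm property. So, going backwards from $e$, the head and body of each step lie in $\At(\sub(e))$. The maximal terms of a clause of $\Pi$ are arguments of its head. \eop

\stmt{Definition 2.3.} A learner for an unknown program $\Pi$ is a deterministic algorithm that knows the predicate symbols and may ask two kinds of queries. An {\it entailment query} is a clause $\pi$, and the answer says whether $\Pi\models\pi$. An {\it equivalence query} is a finite program $H$, called a {\it conjecture}. If $H$ is logically equivalent to $\Pi$, the learner has identified $\Pi$. Otherwise the teacher returns a {\it counterexample}, which may be any clause that follows from exactly one of $H$ and $\Pi$.

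\medskip
Terms may be written as strings, or with equal subterms shared. Our results hold for both measures of length.

We recall Plotkin's construction [13]. For terms $u,u'$ put
$$[u,u']=f([u_1,u'_1],\ldots,[u_j,u'_j])$$
if $u=f(u_1,\ldots,u_j)$ and $u'=f(u'_1,\ldots,u'_j)$ with the same symbol $f$. Otherwise let $[u,u']$ be a new variable $z_{u,u'}$. Define $z_{u,u'}\alpha=u$ and $z_{u,u'}\beta=u'$. Then $[u,u']\alpha=u$ and $[u,u']\beta=u'$ for all $u,u'$.

\stmt{Definition 2.4.} Let $S,S'$ be shapes whose maximal terms are numbered $s_1,\ldots,s_r$ and $s'_1,\ldots,s'_r$. Then $G(S,S')$ is the shape consisting of all subterms of $[s_1,s'_1],\ldots,[s_r,s'_r]$.

\medskip
Each term of $G(S,S')$ is $[u,u']$ for some $u\in S$ and $u'\in S'$. Thus this shape has at most $|S||S'|$ terms, $\alpha$ maps it into $S$, and $\beta$ maps it into $S'$.

Section 5 uses two more notions. Following [10, 11], a sequence of sets $A_n$ has the {\it limit} $A$ if each element of $A$ belongs to almost all $A_n$ and every other element belongs to only finitely many. Given a closure operator $\cl$ on a finite set, a subset $P$ is {\it pseudo-closed} if $P\neq\cl(P)$ and $\cl(Q)\subseteq P$ for every pseudo-closed $Q\subsetneq P$.

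\stmt{Theorem 2.5} (Guigues and Duquenne [8]). If $X\neq\cl(X)$, then there is a pseudo-closed $P\subseteq X$ with $\cl(P)\not\subseteq X$. If $\cl$ is closure under $N$ propositional definite clauses, then there are at most $N$ pseudo-closed sets.

\section{The learning of Horn logic programs}

One would like the following statement to be true.

\medskip
$(3.1)$\quad A finite program can be identified by queries whose total length is polynomial in the length of the program, if the teacher's counterexamples are either no longer than the program or taken from the learner's own conjectures.

\medskip
It fails even for unary predicates and clauses of width $1$.

\stmt{Example 3.2.} Take unary predicates $g,b_i,c_i,q_i$ for $1\leq i\leq n$, and unary function symbols $f_0,f_1$. For a word $\sigma\in\{0,1\}^n$ write $\sigma(x)=f_{\sigma_1}(\cdots f_{\sigma_n}(x)\cdots)$. Let $\Pi_\sigma$ consist of
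$$q_i(\sigma(x))\leftarrow b_i(x),\qquad q_i(\sigma(x))\leftarrow c_i(x)\qquad(1\leq i\leq n),$$
$$g(x)\leftarrow q_1(\sigma(x)),\ldots,q_n(\sigma(x)).$$
Only the last clause lacks the subterm property. Let $\Gamma$ be the set of the $2^n$ clauses $g(x)\leftarrow d_1(x),\ldots,d_n(x)$ with $d_i\in\{b_i,c_i\}$.

Say that a clause {\it mentions} $\sigma$ if it contains a term $\sigma(u)$. A clause that does not mention $\sigma$ follows from $\Pi_\sigma$ if and only if it follows from $\Gamma$. Indeed, an atom $q_i(\sigma(u))$ is then neither a premise nor the conclusion, and it can only be derived from $b_i(u)$ or $c_i(u)$.

Let the teacher answer entailment queries according to $\Gamma$. Consider a conjecture $H$ with fewer than $2^n$ clauses. If some clause of $H$ does not follow from $\Gamma$, the teacher returns that clause. Otherwise every non-tautological clause of $H$ has $b_i$ or $c_i$ in its body for each $i$. Such a clause can be applied to the body of at most one member of $\Gamma$. Hence some member of $\Gamma$ does not follow from $H$, and the teacher returns it.

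While the total length of the queries is below $2^n$, some $\sigma$ has not been mentioned, and all the answers are correct for $\Pi_\sigma$. So every learner needs queries of total length at least $2^n$ for some $\Pi_\sigma$, although $\Pi_\sigma$ has $O(n^2)$ symbols.

\medskip
The subterm property alone is not enough either, if the arity may grow.

\stmt{Example 3.3.} Let $b_i,c_i$ have arity $0$, let $q_i$ have arity $n\geq2$, and let $0,1$ be constants. Let $\Pi_\sigma$ consist of
$$q_i(\sigma)\leftarrow b_i,\qquad q_i(\sigma)\leftarrow c_i,\qquad g(0,1)\leftarrow q_1(\sigma),\ldots,q_n(\sigma),$$
where $\sigma$ is now read as a list of $n$ arguments. This program has the subterm property. Let $\Gamma$ consist of the clauses $g(0,1)\leftarrow d_1,\ldots,d_n$, and say that a clause mentions $\sigma$ if it contains an atom $q_i(\sigma)$. The argument of Example 3.2 again gives the lower bound $2^n$. Thus a dependence exponential in the arity cannot be avoided. (Arimura [6] proved a related lower bound in terms of the length of the counterexamples.)

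\medskip
The last example shows how the number of variables enters the problem.

\stmt{Example 3.4.} Let $\Pi$ consist of the clause
$$g(f(x_1,\ldots,x_v))\leftarrow q(x_1),\ldots,q(x_v),$$
which has the subterm property and width $1$. There are $2^{v-1}-1$ instances that identify its variables into exactly two classes. None follows from the others. None remains a consequence of $\Pi$ when all occurrences of its compound term are replaced by a variable, or when a body atom is dropped. A learner that only simplifies counterexamples in these ways and then adopts them can therefore be given all of these instances. It has to combine the terms of different counterexamples, and in general it does not know which of them come from the same clause.

\section{The main theorems}

Throughout this section $\Pi$ is a local program. For a shape $S$ and $X\subseteq\At(S)$ put
$$\cl_S(X)=\{e\in\At(S):\Pi\models e\leftarrow X\}.$$
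The learner can compute this set with $|\At(S)|$ entailment queries. By locality, it is the closure of $X$ under the instances of clauses of $\Pi$ whose terms lie in $S$.

A {\it scene} is a pair $(S,X)$ with $X\subseteq\At(S)$. It is {\it incomplete} if $\cl_S(X)\neq X$. A {\it violation} of a clause $\pi=(e\leftarrow B)$ in $(S,X)$ is a substitution $\theta$ that maps $\sub(\pi)$ into $S$ and satisfies $B\theta\subseteq X$ and $e\theta\notin X$. If $\varphi$ maps a shape $S_0$ into $S$, the {\it pullback} of $(S,X)$ along $\varphi$ is the scene
$$(S_0,\ \{e\in\At(S_0):e\varphi\in X\}).$$
A pullback of a pullback is a pullback.

\stmt{Lemma 4.1.} (a) A scene is incomplete if and only if some clause of $\Pi$ has a violation in it.

(b) Let $\pi$ be any clause, let $\theta$ map $\sub(\pi)$ into $S_0$, and let $\varphi$ map $S_0$ into $S$. Then $\theta$ is a violation of $\pi$ in the pullback of $(S,X)$ along $\varphi$ if and only if $\theta\varphi$ is a violation of $\pi$ in $(S,X)$.

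\pf Part (a) follows from the description of $\cl_S$ as a closure under instances. Part (b) holds because an atom $e\theta$ is in the pullback exactly when $e\theta\varphi\in X$. \eop

We use two special pullbacks, called {\it reductions}. The first {\it deletes} a maximal term from $S$, with $\varphi$ the identity. The second {\it cuts} a non-variable term $u\in S$. Take a new variable $z$, and let $\kappa(s)$ be the result of replacing every occurrence of $u$ in $s$ by $z$. Then $\kappa(S)$ is a shape, which still contains the proper subterms of $u$. The cut is the pullback to $\kappa(S)$ along $z\mapsto u$.

A scene is {\it minimal} if it is incomplete and none of its reductions is. Each reduction lowers the sum of the number of terms and the number of non-variable terms. So at most $2|S|$ reductions turn an incomplete scene into a minimal one. We call the result a {\it minimization}.

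Say that $\theta$ {\it covers} $S$ from $\sub(\pi)$ if $\sub(\pi)\theta=S$ and every non-variable term of $S$ is the image of a non-variable term of $\sub(\pi)$.

\stmt{Lemma 4.2.} (a) Every violation $\theta$ of a clause $\pi\in\Pi$ in a minimal scene $(S,X)$ covers $S$. Hence $S$ has no more terms, no more variables and no more maximal terms than $\sub(\pi)$.

(b) Let $\theta$ map $\sub(\pi)$ into $S_0$ and let $\varphi$ map $S_0$ into $S$. If $\theta\varphi$ covers $S$, then $|S_0|\geq|S|$. If equality holds, $\varphi$ is a renaming of $S_0$ onto $S$.

\pf (a) Every maximal term of $S$ lies in $\sub(\pi)\theta$, since otherwise $\theta$ would remain a violation after deleting it.

Suppose that a non-variable term $u\in S$ is not the image of a non-variable term of $\sub(\pi)$. Cut $u$, and put $x\theta_0=\kappa(x\theta)$ for each variable $x$ of $\pi$. Then $w\theta_0=\kappa(w\theta)$ for all $w\in\sub(\pi)$, by induction on $w$, because $w\theta\neq u$ whenever $w$ is not a variable. By Lemma 4.1(b), $\theta_0$ is a violation in the cut scene. This contradicts minimality.

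A non-maximal term of $S$ is an argument of a non-variable term of $S$. It is therefore the image of an argument of a non-variable term of $\sub(\pi)$. So $\theta$ covers $S$. The last statement follows because a preimage of a variable is a variable and a preimage of a maximal term is maximal.

(b) The map $\varphi$ is onto $S$, and every non-variable term of $S$ has a non-variable preimage in $S_0$. If $|S_0|=|S|$, then $\varphi$ is a bijection, so it sends distinct variables to distinct variables. \eop

Example 3.4 shows that one clause can be violated in minimal scenes of exponentially many shapes. We now sort these scenes into few classes.

\stmt{Definition 4.3.} Let $(S,X)$ be a minimal scene with maximal terms numbered $s_1,\ldots,s_r$, and let $\theta$ be a violation of $\pi\in\Pi$ in it. For each maximal term $w$ of $\sub(\pi)$ choose $\tau(w)$ as follows.
\begin{itemize}
\item If $w\theta=s_i$, let $\tau(w)=i$.
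\item If $w\theta$ is not maximal, let $\tau(w)$ be a non-maximal term of $\sub(\pi)$ with $\tau(w)\theta=w\theta$.
\end{itemize}
We call $(\pi,\tau)$ a {\it label} of the scene.

\medskip
The choice in the second case is possible by the last paragraph of the proof of Lemma 4.2(a). So every minimal scene has a label. Each of $1,\ldots,r$ is a value of $\tau$, so the label determines $r$. Since $r$ is at most the number of maximal terms of $\sub(\pi)$, each $\tau(w)$ has at most $|\sub(\pi)|$ possible values. Thus a clause with at most $t$ terms and at most $k$ maximal terms occurs in at most $t^k$ labels.

\stmt{Lemma 4.4.} Let $(S,X)$ and $(S',X')$ be minimal scenes, with numbered maximal terms, that have a common label. Then the pullback of $(S',X')$ to $G=G(S,S')$ along $\beta$ is incomplete. If it has a minimization with at most $|S'|$ terms, then either $|S'|>|S|$ or $S'$ is a variant of $S$.

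\pf Let the label be $(\pi,\tau)$, arising from violations $\theta$ in $(S,X)$ and $\theta'$ in $(S',X')$. Put $x\gamma=[x\theta,x\theta']$ for each variable $x$ of $\pi$. By induction,
$$w\gamma=[w\theta,w\theta']\qquad\mbox{for all }w\in\sub(\pi).$$
In particular $\gamma\alpha=\theta$ and $\gamma\beta=\theta'$.

We claim that $\gamma$ maps $\sub(\pi)$ into $G$. It suffices to treat the maximal terms $w$ of $\sub(\pi)$, and we do so in decreasing order of the depth of $w\theta$. If $\tau(w)=i$, then $w\gamma=[s_i,s'_i]\in G$. Otherwise $w$ and $\tau(w)$ have the same image under $\theta$ and the same image under $\theta'$, so $w\gamma=\tau(w)\gamma$. Now $\tau(w)$ is a proper subterm of some maximal term $w_1$. Hence $w_1\theta$ is deeper than $w\theta$, and we already know that $w_1\gamma\in G$. Its subterm $w\gamma$ is then in $G$ too. This proves the claim, and the pullback is incomplete by Lemma 4.1.

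Next suppose that a minimization has shape $S_0$ with $|S_0|\leq|S'|$, and is obtained by pulling back along a substitution $\varphi$ from $S_0$ into $G$. It contains a violation $\theta_0$ of some clause of $\Pi$. Then $\theta_0\varphi\beta$ is a violation in $(S',X')$, so it covers $S'$. By Lemma 4.2(b), $\varphi\beta$ is a renaming of $S_0$ onto $S'$. Hence $\rho=(\varphi\beta)^{-1}\varphi$ maps $S'$ into $G$, and $\rho\beta$ is the identity on $S'$.

The term $s'_i\rho$ is a subterm of some $[s_j,s'_j]$. Apply $\beta$. Since $s'_i$ is maximal, we get $j=i$, and the subterm cannot be proper. So $s'_i\rho=[s_i,s'_i]$. It follows that $\beta\rho$ fixes every $[s_i,s'_i]$, and hence every term of $G$. Therefore
$$\theta'\rho\alpha=\gamma\beta\rho\alpha=\gamma\alpha=\theta.$$
Since $\theta$ covers $S$, Lemma 4.2(b) applied to $\theta'$ and $\rho\alpha$ gives the conclusion. \eop

\stmt{Algorithm 4.5.} The learner stores a set of shapes, initially empty. With each stored shape $S$ it keeps a numbering of the maximal terms and a list of subsets of $\At(S)$. Its conjecture is
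$$H=\{e\leftarrow Y:\ S\mbox{ is stored},\ Y\mbox{ is in the list of }S,\ e\in\cl_S(Y)\setminus Y\}.$$
Since $\Pi\models H$, a counterexample $e\leftarrow B$ follows from $\Pi$ and not from $H$. On receiving one, the learner performs the following {\it round}.

\begin{enumerate}
\item Let $S'=\sub(e\leftarrow B)$. Let $X'$ be the least subset of $\At(S')$ that contains $B$ and satisfies
$$Y\varphi\subseteq X'\ \Longrightarrow\ \cl_S(Y)\varphi\subseteq X'\eqno(\ast)$$
for every stored $S$, every $Y$ in its list, and every $\varphi$ mapping $S$ into $S'$.

\item Replace $(S',X')$ by a minimization, and number its maximal terms in any order.

\item For each stored $S$ with as many maximal terms as $S'$, form the pullback of $(S',X')$ to $G(S,S')$ along $\beta$. If it is incomplete, compute a minimization. If one of these minimizations has more than $|S'|$ terms, make it the new $(S',X')$, number its maximal terms, and repeat this step.

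\item If $S'$ is a variant of a stored shape, rename the scene so that $S'$ is that shape. Otherwise store $S'$ with its numbering and an empty list.

\item Find the first $Y$ in the list of $S'$ with $\cl_{S'}(Y\cap X')\not\subseteq X'$, and replace it by $Y\cap X'$. If there is none, append $X'$ to the list.
\end{enumerate}

Every atom added in Step 1 follows from $B$ by $H$. So $e\notin X'$, the scene is incomplete, and Step 2 is possible. Property $(\ast)$ passes to pullbacks, by composing substitutions. Thus the scene that reaches Step 5 is minimal and satisfies $(\ast)$.

In the next two lemmas, $\Pi$ has $m$ clauses, each with at most $t$ distinct terms and width at most $k$, where $t,k\geq1$. By Lemma 4.2(a), every minimal scene has at most $t$ terms and width at most $k$. In particular, Step 3 is repeated at most $t$ times in a round.

\stmt{Lemma 4.6.} At most $mt^{k+1}$ shapes are ever stored.

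\pf When a shape is stored, choose a clause $\pi\in\Pi$ and a violation $\theta$ of $\pi$ in the current scene, together with a label $(\pi,\tau)$ arising from $\theta$. Charge the shape to $\pi$. No two stored shapes are variants.

Case 1. $\pi$ has at most $k$ maximal terms. Suppose that $S$ and, later, $S'$ are stored with the same label. In the last pass of Step 3 before $S'$ was stored, the pullback to $G(S,S')$ was incomplete by Lemma 4.4. Its minimization had at most $|S'|$ terms, since this pass was the last. So $|S'|>|S|$ by Lemma 4.4. Each label is therefore used at most $t$ times, and at most $t^{k+1}$ shapes are charged to $\pi$.

Case 2. $\pi$ has at most $k$ variables. For each variable $x$ of $\pi$ choose a term $w_x\in\sub(\pi)$ with $w_x\theta=x\theta$. If $x\theta$ is a variable, take the first variable of $\pi$ with this image. Otherwise take a non-variable term, as Lemma 4.2(a) allows. The choices of the first kind determine the images that are variables, up to renaming. The other images are then determined by induction on their depth, since the variables in $w_x$ have shallower images than $x$. So the choices determine $S=\sub(\pi)\theta$ up to renaming, and at most $t^k$ shapes are charged to $\pi$. \eop

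\stmt{Lemma 4.7.} The list of a stored shape $S$ is changed at most $mpt^{k+a}$ times.

\pf This is the propositional argument of [2, 3]. Let the list be $Y_1,Y_2,\ldots$. Step 5 only writes sets $Y$ with $\cl_S(Y)\neq Y$. We show that at all times
$$\cl_S(Y_i\cap Y_j)\subseteq Y_j\qquad\mbox{for }i<j.$$
When $X'$ is appended, this holds by the test in Step 5. Suppose that $Y_j$ is replaced by $Y_j\cap X'$. The inclusions in which $j$ is the smaller index remain true. For $i<j$, the set $\cl_S(Y_i\cap Y_j\cap X')$ is contained in $Y_j$ by induction, and in $X'$ because $Y_i$ was not selected. So the property is preserved.

Each scene $(S,Y_j)$ contains a violation of a clause of $\Pi$. Two members $Y_i,Y_j$ with $i<j$ cannot share a violation of the same clause, because its head would lie in $\cl_S(Y_i\cap Y_j)\setminus Y_j$. There are at most $mt^k$ pairs consisting of a clause $\pi\in\Pi$ and a substitution mapping $\sub(\pi)$ into $S$. So the list has length at most $mt^k$.

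Finally, a replacement strictly shrinks $Y$, since $Y\subseteq X'$ would give $\cl_S(Y)\subseteq X'$ by $(\ast)$. Each member is a proper subset of $\At(S)$, so each position is written at most $|\At(S)|\leq pt^a$ times. \eop

\stmt{Theorem 4.8.} Let $\Pi$ be a local program over $p$ predicates of arity at most $a$. Suppose that it has $m$ clauses, each with at most $t$ distinct terms and width at most $k$, where $t,k\geq1$. Then Algorithm 4.5 identifies $\Pi$ after at most
$$m^2\,p\,t^{2k+a+1}$$
counterexamples. Its running time is bounded by a fixed polynomial in $m$, $p$ and $(t+n)^{k+a}$, where $n\geq1$ bounds the length of the counterexamples received so far. The algorithm does not need to know $m$, $t$ or $k$.

\pf Every round changes a list, so Lemmas 4.6 and 4.7 bound the number of rounds. The algorithm stops only when its conjecture is equivalent to $\Pi$.

In Step 1 the shape has at most $n$ terms. At most $n^k$ substitutions map each stored shape into it, and at most $pn^a$ atoms can be added. Every other shape considered in a round has at most $\ell=\max(n,t^2)$ terms. A closure on such a shape takes at most $p\ell^a$ entailment queries, and a minimization takes $O(\ell^2)$ closures. Each of the at most $t+1$ passes of Step 3 uses at most one minimization per stored shape. The test in Step 4 is made by listing the at most $t^k$ substitutions from each stored shape into $S'$. Step 5 and the computation of $H$ take one closure per list member. Every term used has an instance in some counterexample, so the bound also holds when terms are written as strings. \eop

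\stmt{Lemma 4.9.} Let $\Pi$ have the subterm property. If $(S,X)$ is minimal and $e\in\cl_S(X)\setminus X$, then $\sub(e)=S$. Moreover, each clause $e\leftarrow Y$ that a stored shape $S$ contributes to a conjecture satisfies $\sub(e)=S$.

\pf If $\sub(e)\neq S$, some maximal term of $S$ lies outside $\sub(e)$. By Lemma 2.2 the scene stays incomplete when this term is deleted, contrary to minimality.

A list member $Y$ is an intersection of sets $X$ for which $(S,X)$ is minimal. An atom of $\cl_S(Y)\setminus Y$ lies in $\cl_S(X)\setminus X$ for one of these sets, so the first statement applies. \eop

\stmt{Theorem 4.10.} For each fixed $a$, finite programs with the subterm property over predicates of arity at most $a$ are exactly learnable in polynomial time from entailment and equivalence queries. At most $m^2pt^{3a+1}$ counterexamples are needed. Every conjecture follows from the unknown program and has the subterm property.

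\pf By Lemma 2.2, Theorem 4.8 applies with $k=a$. The conjectures have the subterm property by Lemma 4.9. \eop

\section{The limits of the conjectures}

We return to the setting of [11], where the program may be infinite. All programs in this section have the subterm property, except for the sets of consequences.

Call a set $D$ of terms a {\it lower set} if it is closed under subterms and contains every term that has an instance in $D$. Write $\Pi_D$ for the set of clauses of $\Pi$ whose terms all lie in $D$. For example, the terms of depth at most $d$ form a lower set. If the base has finitely many function symbols, the corresponding $\Pi_D$ is finite.

For a shape $S$, let $D(S)$ be the lower set of all terms that have an instance in $S$. These terms have bounded length and use only function symbols of $S$. There are therefore finitely many atoms over $D(S)$ up to renaming, and finitely many clauses with the subterm property over $D(S)$. By Lemma 2.2,
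$$\Pi\models e\leftarrow B\quad\Longleftrightarrow\quad\Pi_{D(\sub(e))}\models e\leftarrow B.\eqno(\ast\ast)$$

Suppose that the learner may ask entailment queries and, in place of equivalence queries, receives a stream $\pi_1,\pi_2,\ldots$ of consequences of $\Pi$. At stage $n$, as long as one of $\pi_1,\ldots,\pi_n$ does not follow from the current conjecture, it performs a round of Algorithm 4.5 with that clause as the counterexample. By Lemmas 2.2 and 4.9, the computation in Step 1 decides whether a clause follows from the conjecture. Let $H_n$ be the conjecture at the end of stage $n$.

\stmt{Theorem 5.1.} Let $\Pi$ be a finite or infinite program with the subterm property, and let $\pi_1,\pi_2,\ldots$ be any sequence of its consequences.

(a) Every stage ends, and $H=\lim_{n\to\infty}H_n$ exists.

(b) Let $D$ be a lower set such that $\Pi_D$ has $m<\infty$ clauses, each with at most $t$ distinct terms, where $t\geq1$. Then, over the whole run, the part of the conjecture with terms in $D$ is revised at most $m^2pt^{3a+1}$ times.

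(c) If $\{\pi_1,\pi_2,\ldots\}\models\Pi$, then $H$ is equivalent to $\Pi$ and $M(\Pi)=\lim_{n\to\infty}M(H_n)$.

\pf Lemmas 4.1, 4.2, 4.4 and 4.9 do not require $\Pi$ to be finite. Let $D$ be as in (b). A clause of $\Pi$ that is violated in a scene with shape contained in $D$ belongs to $\Pi_D$. So the proofs of Lemmas 4.6 and 4.7 apply to the stored shapes contained in $D$, with $\Pi_D$ in place of $\Pi$ and $k=a$. The presence of other stored shapes does not affect them. Hence the lists of these shapes change at most $m^2pt^{3a+1}$ times in all. By Lemma 4.9, only these shapes contribute clauses with terms in $D$. This proves (b).

For stage $n$, take $D=D(S)$, where $S$ consists of the terms of $\pi_1,\ldots,\pi_n$. Then $\Pi_D$ is finite. All scenes in the rounds of this stage are pullbacks of scenes with terms in $S$, so their shapes lie in $D$. Hence the minimal ones have a bounded number of terms, and each round ends. Each round changes the list of a shape contained in $D$, so the stage ends.

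For every atom $e$, part (b) shows that $(H_n)_{D(\sub(e))}$ is eventually constant. Every clause of $H_n$ with head $e$ belongs to this part. So the limit $H$ exists, which proves (a).

By $(\ast\ast)$, for each clause $\pi$ and all sufficiently large $n$, we have $H_n\models\pi$ if and only if $H\models\pi$. Since $H_n\models\pi_i$ for $n\geq i$, the program $H$ implies every $\pi_i$. Under the hypothesis of (c) it therefore implies $\Pi$. Conversely, every clause of $H$ follows from $\Pi$. Taking $\pi$ to be a ground fact gives $\lim M(H_n)=M(H)=M(\Pi)$, which is also an instance of Theorem 4.3 of [11]. \eop

Thus, at bounded arity, the number of revisions up to any given depth is polynomial in the size of the unknown program up to that depth, whenever this part is finite. The bound does not depend on the deeper clauses or on the order of the stream.

\medskip
The theorem of [11] passes from convergence of programs to convergence of what follows from them. The converse fails, since a sequence may alternate between two different but equivalent programs. Lemma 4.4 allows us to recover a converse by choosing one small representative for each program.

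\stmt{Definition 5.2.} A minimal scene is {\it generic} if none of its minimal pullbacks has more terms than it has. A shape is generic if it is the shape of a generic scene. The {\it canonical program} $\Can(\Pi)$ consists of the clauses $e\leftarrow P$ such that $S=\sub(e)$ is generic, $P$ is pseudo-closed for $\cl_S$, and $e\in\cl_S(P)\setminus P$.

\medskip
Let $\Cn(\Pi)$ be the set of clauses that follow from $\Pi$. By its definition, $\Can(\Pi)$ has the subterm property and depends only on $\Cn(\Pi)$.

\stmt{Theorem 5.3.} Let $\Pi,\Pi_1,\Pi_2,\ldots$ be programs with the subterm property.

(a) $\Can(\Pi)$ is equivalent to $\Pi$.

(b) If $\Pi$ has $m$ clauses, each with at most $t$ distinct terms, where $t\geq1$, then $\Can(\Pi)$ has at most $m^2pt^{3a}$ clauses, each with at most $t$ distinct terms.

(c) $\lim\Cn(\Pi_n)=\Cn(\Pi)$ if and only if $\lim\Can(\Pi_n)=\Can(\Pi)$.

\pf (a) We first note that every incomplete scene has a generic pullback. Its minimal pullbacks have at most $a$ maximal terms, by Lemma 4.2(a), and each of these terms has an instance in the original shape. So the number of their terms is bounded. A minimal pullback with the greatest number of terms is generic.

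Clearly $\Pi\models\Can(\Pi)$. Suppose that a clause $\pi\in\Pi$ does not follow from $\Can(\Pi)$. Close its body under the instances of $\Can(\Pi)$ inside $\sub(\pi)$. This gives an incomplete scene in which no clause of $\Can(\Pi)$ is violated. By Lemma 4.1(b), none is violated in a generic pullback $(S,X)$ either. By Theorem 2.5 there are a pseudo-closed $P\subseteq X$ and an atom $e\in\cl_S(P)\setminus X$. Lemma 4.9 gives $\sub(e)=S$. So $e\leftarrow P$ belongs to $\Can(\Pi)$ and is violated in $(S,X)$, a contradiction.

(b) If two generic scenes have a common label, Lemma 4.4 applies to them in both orders, so their shapes are variants. Hence there are at most $mt^a$ generic shapes up to renaming, each with at most $t$ terms. On each of them, $\cl_S$ is closure under at most $mt^a$ instances. By Theorem 2.5 it has at most $mt^a$ pseudo-closed sets. Each of these contributes at most $pt^a$ clauses.

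(c) Fix a clause $e\leftarrow P$ and put $S=\sub(e)$. Minimal scenes have at most $a$ maximal terms, for every program under consideration. Up to renaming, only finitely many shapes with at most $a$ maximal terms can be mapped into $S$. Whether $e\leftarrow P$ belongs to the canonical program is determined by the closure operators on these shapes and on their reductions. It is therefore determined by the membership in $\Cn$ of finitely many clauses, which depend only on $e$. This proves the implication from left to right.

Conversely, by (a) and $(\ast\ast)$, the membership of a fixed clause in $\Cn$ is determined by the membership of finitely many fixed clauses in the canonical program. This proves the other implication. \eop

\section{Conclusion}

Ma, Sui and Xu used the subterm property to ensure that least Herbrand models behave well under limits. We have shown that, at bounded arity and with entailment queries, it also makes the approximating programs easy to find. A finite program is identified in polynomial time from counterexamples. An infinite one is approached by a convergent sequence in which each finite initial part is revised only polynomially often. The finite result holds for all local programs of bounded arity and width. Examples 3.2 and 3.3 show that neither locality nor the bound on the arity can be dropped.

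We have not tried to make the exponents optimal. We also leave open whether the width can be replaced by a smaller parameter, such as the least number of terms of a clause that together contain all its variables.

\section*{References}

\begin{description}
\item[{[1]}] Angluin, D., Queries and Concept Learning, {\it Machine Learning} 2 (1988), 319--342.

\item[{[2]}] Angluin, D., Frazier, M. and Pitt, L., Learning Conjunctions of Horn Clauses, {\it Machine Learning} 9 (1992), 147--164.

\item[{[3]}] Arias, M. and Balc\'azar, J. L., Construction and Learnability of Canonical Horn Formulas, {\it Machine Learning} 85 (2011), 273--297.

\item[{[4]}] Arias, M. and Khardon, R., Learning Closed Horn Expressions, {\it Information and Computation} 178 (2002), 214--240.

\item[{[5]}] Arimura, H., Ishizaka, H. and Shinohara, T., Learning Unions of Tree Patterns Using Queries, {\it Theoretical Computer Science} 185 (1997), 47--62.

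\item[{[6]}] Arimura, H., Learning Acyclic First-Order Horn Sentences from Entailment, in: {\it Algorithmic Learning Theory}, LNAI 1316, Springer, 1997, 432--445.

\item[{[7]}] Frazier, M. and Pitt, L., Learning from Entailment: An Application to Propositional Horn Sentences, in: {\it Proc. of the 10th International Conference on Machine Learning}, 1993, 120--127.

\item[{[8]}] Guigues, J.-L. and Duquenne, V., Familles minimales d'implications informatives r\'esultant d'un tableau de donn\'ees binaires, {\it Math\'ematiques et Sciences Humaines} 95 (1986), 5--18.

\item[{[9]}] Khardon, R., Learning Function-Free Horn Expressions, {\it Machine Learning} 37 (1999), 241--275.

\item[{[10]}] Li, W., An Open Logic System, {\it Science in China} (Series A) 10 (1992), 1103--1113 (in Chinese).

\item[{[11]}] Ma, S., Sui, Y. and Xu, K., The Limits of Horn Logic Programs, arXiv:cs/0103008, 2001.

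\item[{[12]}] McAllester, D., Automatic Recognition of Tractability in Inference Relations, {\it Journal of the ACM} 40 (1993), 284--303.

\item[{[13]}] Plotkin, G. D., A Note on Inductive Generalization, {\it Machine Intelligence} 5 (1970), 153--163.

\item[{[14]}] Reddy, C. and Tadepalli, P., Learning First-Order Acyclic Horn Programs from Entailment, in: {\it Proc. of the 15th International Conference on Machine Learning}, 1998.
\end{description}

\end{document}
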